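# The Complexity of Learning Graphon Mean Field Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphon mean field games are meant to make equilibria of large graph games learnable. Convergence guarantees for the usual learning schemes, however, require contraction or monotonicity. We determine the cost of learning without either condition. Let $D=\varepsilon^{-2}$ for arbitrary graphons and $D=\varepsilon^{-2/3}$ for Lipschitz graphons. On the algorithmic side, a secant variant of fixed point iteration reaches exploitability $\varepsilon$ within $O(D)$ iterations in every Lipschitz game, without knowing the graphon, and the exploitability of every single agent tends to zero. The scheme also runs on arbitrary unlabeled finite graphs, with a number of episodes independent of the number of agents. On the hardness side, we construct one game with 26 states, two actions and horizon three in which every learner needs $D^{1-o(1)}$ iterations, even with exact feedback and unlimited computation. For a known graphon, the optimal running time is $\exp(D^{1\pm o(1)})$, where the lower bound rests on the exponential time hypothesis and the PCP theorem for PPAD.

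## 1 Introduction

Multi-agent reinforcement learning becomes expensive as the number $N$ of agents grows. Mean field methods address this by letting each agent respond to an aggregate. Cui and Koeppl (2022) developed this approach for Markov games on dense graphs. They introduced a discrete-time graphon mean field game (GMFG), proved that its equilibria are approximate Nash equilibria of large finite systems, and proposed to learn them by alternating between optimal control and simulation of the population.

Their work leaves two obstacles to learning. The iteration is only guaranteed to converge under contraction, for instance with Boltzmann policies of high temperature, whose exploitability need not be small. Moreover, applying it to a given graph requires a graphon and an assignment of indices to agents. We ask whether general GMFGs can be learned without these requirements, and what takes the place of $N$ in the cost.

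**Learning in graphon games.** Later guarantees use monotonicity (Fabian et al., 2023; Zhang et al., 2023a) or contraction. In particular, Zhang et al. (2023b) treat unknown graphons in regularized contractive games, with optimization error $\tilde O(K^{-1/3})$ after $K$ iterations. Huang et al. (2024) avoid both conditions for classical and multi-type mean field games, with sample bounds that depend on a given model class. To our knowledge, neither the optimal number of iterations nor the optimal running time was known for general GMFGs.

**Complexity of equilibria.** Mean field games are PPAD-hard when the state space is part of the input (Yardim et al., 2024), and so are Lipschitz polymatrix games (Goldberg and Katzman, 2022). Here the game is fixed and only the graph varies. The closest result to our running time bound is due to Golowich (2026), who shows under the same kind of hypotheses that the exponent $\varepsilon^{-2}$ is essentially optimal for bimatrix games. Our unconditional bounds follow Babichenko and Rubinstein (2017) and Göös and Rubinstein (2018) in lifting a fixed point problem to a communication problem. The new difficulty is to realize it in a game where each class of agents has influence far below $\varepsilon$.

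**Our contribution.** We give (i) a learning scheme whose exploitability converges to zero in every Lipschitz GMFG; (ii) a guarantee for this scheme on every finite graph, without graph limits or agent indices; (iii) unconditional lower bounds with matching exponents; and (iv) the optimal running time, under a complexity hypothesis.

| Graphons | Iterations, upper bound | Iterations, lower bound | Time (lower bound conditional) |
|---|---|---|---|
| Arbitrary | $O(\varepsilon^{-2})$ | $\varepsilon^{-2+o(1)}$ | $\exp(\varepsilon^{-2\pm o(1)})$ |
| Lipschitz | $O(\varepsilon^{-2/3})$ | $\varepsilon^{-2/3+o(1)}$ | $\exp(\varepsilon^{-2/3\pm o(1)})$ |

## 2 Dense graph mean field games

We use the model of Cui and Koeppl (2022). Let $\mathcal I=[0,1]$, and let $\mathcal W_0$ be the set of graphons, i.e. symmetric Borel functions $W\colon\mathcal I^2\to[0,1]$. Let $\mathcal W_1$ consist of those that are $1$-Lipschitz in each argument. Larger Lipschitz constants only change constant factors. For $s\in\{0,1\}$, put
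$$D_s(\varepsilon)=\varepsilon^{-2/(2s+1)}.$$
A kernel acts by $(Wy)(\alpha)=\int W(\alpha,\beta)y(\beta)\,d\beta$, coordinatewise if $y$ is vector-valued. We write $\|\cdot\|_2$ for the $L_2$ norm and $\|\cdot\|_{\rm op}$ for the spectral norm. For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_1$ the $\ell_1$ norm.

A *game* consists of finite state and action spaces $\mathcal X,\mathcal U$, times $\mathcal T=\{0,\dots,T-1\}$, an initial law $\mu_0$, a transition kernel $P(\cdot\mid x,u,\mathbb G)$ and a reward $r(x,u,\mathbb G)$. Here $\mathbb G$ is a measure on $\mathcal X$ of mass at most one.

**Assumption 1.** *$P$ and $r$ are Lipschitz in $\mathbb G$.*

This assumption holds throughout. We extend $P$ and $r$ to $\mathbb G\in\mathbb R^{\mathcal X}$ by Euclidean projection. Constants $C$ depend only on the game and may grow exponentially in $T$.

**Finite agent graph game.** Take a simple graph on $[N]=\{1,\dots,N\}$ with adjacency matrix $\xi$ and step graphon $W_N$. Agent $i$ uses a policy $\pi^i\in\Pi=\mathcal P(\mathcal U)^{\mathcal T\times\mathcal X}$. With independent noise across agents,
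$$X_0^i\sim\mu_0,\quad U^i_t\sim\pi^i_t(\cdot\mid X^i_t),\quad X^i_{t+1}\sim P(\cdot\mid X^i_t,U^i_t,\mathbb G^i_t),\quad \mathbb G^i_t=\frac1N\sum_j\xi_{ij}\delta_{X^j_t}.$$
Let $\Delta_i^N(\boldsymbol\pi)$ be the largest gain in $\mathbb E\sum_t r(X^i_t,U^i_t,\mathbb G^i_t)$ that agent $i$ can obtain by deviating alone within $\Pi$.

**Definition 1.** *A profile $\boldsymbol\pi$ is an $(\varepsilon,p)$-Markov-Nash equilibrium if $\Delta_i^N(\boldsymbol\pi)\le\varepsilon$ for at least $\lfloor(1-p)N\rfloor$ agents.*

**Graphon mean field game.** A *forecast* $g\in\mathbb R^{\mathcal T\times\mathcal X}$ defines a Markov decision process, with $g_t$ in place of $\mathbb G_t$. Let $\nu(g,\pi)\in\mathbb R^{\mathcal T\times\mathcal X}$ be its state marginals under $\pi$, let $J(g,\pi)$ be its expected return, and set
$$\operatorname{Reg}(g,\pi)=\max_{\pi'}J(g,\pi')-J(g,\pi).$$
A graphon $W$ and a measurable policy ensemble $\boldsymbol\pi=(\pi^\alpha)_{\alpha\in\mathcal I}$ determine a mean field $\boldsymbol\mu$ and neighborhood mean fields $\mathbb G$, recursively in time, through
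$$\mu^\alpha=\nu(\mathbb G^\alpha,\pi^\alpha),\qquad \mathbb G=W\boldsymbol\mu.$$
The individual and average exploitabilities are
$$\Delta^\alpha_W(\boldsymbol\pi)=\operatorname{Reg}(\mathbb G^\alpha,\pi^\alpha),\qquad \Delta_W(\boldsymbol\pi)=\int\Delta_W^\alpha(\boldsymbol\pi)\,d\alpha .$$
The latter is the criterion by which Cui and Koeppl evaluate their algorithms. We identify $N$-agent profiles with step ensembles.

**Definition 2.** *A learner knows the game but not the graph. In one **iteration** it chooses $\boldsymbol\pi$ and receives $\boldsymbol\mu$ and $\mathbb G$ exactly. In one **episode** of the finite game it chooses a profile and sees all $X^i_t$ and $\mathbb G^i_t$ from a single play. Its choices and output are arbitrary measurable functions of past feedback and internal randomness.*

Fixed point iteration, fictitious play and online mirror descent are learners in this sense.

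## 3 Theoretical analysis

We begin with the limits that apply to every method. They all hold for a single game $\mathfrak G$ with $|\mathcal X|=26$, $|\mathcal U|=2$ and $T=3$. Intermediate results are stated in Appendix A.1, and all proofs are in Appendix A.2.

**Theorem 1.** *Let $s\in\{0,1\}$ and $\gamma>0$, and let $\varepsilon$ be sufficiently small. Suppose that for every $W\in\mathcal W_s$, a learner for $\mathfrak G$ outputs $\boldsymbol\pi$ with $\Delta_W(\boldsymbol\pi)\le\varepsilon$ with probability at least $2/3$. Then it uses at least $D_s(\varepsilon)^{1-\gamma}$ iterations in the worst case.*

The feedback in Theorem 1 is exact, so the bound does not come from sampling error. It also holds in the finite game.

**Theorem 2.** *Let $\gamma\in(0,1/2)$, and let $\varepsilon$ be sufficiently small. There is $N\ge\varepsilon^{-2-2\gamma}$ with the following property. A learner for $\mathfrak G$ that finds an $(\varepsilon,\varepsilon^\gamma)$-Markov-Nash equilibrium with probability at least $2/3$ on every simple $N$-vertex graph uses at least $\varepsilon^{-2+3\gamma}$ episodes in the worst case.*

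For running time we need a hypothesis.

**Assumption 2.** *There is $\tau>0$ such that, for every $\gamma>0$, no bounded-error randomized algorithm solves the following problem in time $2^{O(n^{1-\gamma})}$. Given an $n$-player polymatrix game of degree three, with two actions per player and payoffs in $[0,1]$, find a mixed profile in which at most $\tau n$ players can gain more than $\tau$.*

Babichenko et al. (2016, Theorem 2) derive this from two statements. The first is the exponential time hypothesis for PPAD, which we take against randomized algorithms. The second is their quasilinear PCP conjecture for PPAD, a proof of which appears in a recent preprint (OpenAI, 2026). Only Theorem 3 uses Assumption 2.

The computational problem is as follows. For $s=0$, the input is a simple graph on $N$ vertices and $W=W_N$. For $s=1$, it is an evaluation oracle for $W\in\mathcal W_1$, and we set $N=1$. The output is a step ensemble with $\Delta_W\le\varepsilon$.

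**Theorem 3.** *Under Assumption 2, for $s\in\{0,1\}$ and $\gamma>0$, no bounded-error randomized algorithm solves this problem for $\mathfrak G$ in time $\operatorname{poly}(N)\exp(D_s(\varepsilon)^{1-\gamma})$.*

The exponents have a simple origin. Divide the agents into $n$ classes. A graphon in $\mathcal W_s$ can vary freely by about $n^{-s}$ between classes. If the variations have random signs, they change neighborhood mean fields by about $n^{-s-1/2}$, which equals $\varepsilon$ when $n=D_s(\varepsilon)$.

The proofs show that such weak, diffuse interactions can encode any fixed point equation $z=\operatorname{clip}(Bz+b)$ with moderate $\|B\|_{\rm op}$. An approximate equilibrium solves this equation only in mean square, so some coordinates may be entirely wrong. For Theorems 1 and 2 we therefore construct a fault-tolerant equation whose solution requires $n^{2-o(1)}$ bits of communication, whereas one iteration can be simulated with $n^{1+o(1)}$ bits.

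## 4 Learning graphon mean field equilibria

We now attain these bounds. Let $Q^g$ be the optimal action value function under the forecast $g$. Write $\operatorname{soft}_\eta(g)$ for the Boltzmann policy $\pi_t(u\mid x)\propto\exp(Q^g(t,x,u)/\eta)$.

In fixed point iteration, an agent's forecast is its last neighborhood mean field, and in fictitious play it is an average of past ones. We use a signed combination of the agent's past observations. The weights are common to all agents and are chosen to make the forecast self-consistent in the simplest model that explains the data. This is a secant method in the manner of Broyden (1965) and Gay and Schnabel (1978), applied to the graphon while the known nonlinear dynamics are kept exact.

Let $\mathcal H_0=L_2(\mathcal I)$, and let $\mathcal H_1$ be the Sobolev space with $\|w\|^2_{\mathcal H_1}=w(0)^2+\int (w')^2$. For $y\in L_2$, define $y^\sharp\in\mathcal H_s$ by $\langle w,y^\sharp\rangle_{\mathcal H_s}=\int wy$. Thus $y^\sharp=y$ for $s=0$, and $y^\sharp(\beta)=\int(1+\min(\beta,\beta'))y(\beta')\,d\beta'$ for $s=1$.

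**Algorithm 1 (Secant iteration).** For $k=1,2,\dots$, set $\eta=k^{-2}$ and do the following.

1. Let $Y_k$ be the span of all functions $\beta\mapsto\mu^\beta_t(x)$ observed so far. Choose a basis $(\phi_j)$ of $Y_k$ for which the $\phi_j^\sharp$ are orthonormal. Obtain $w_j=W\phi_j$ from the observed neighborhood mean fields by linearity.
2. For $\vartheta=(\vartheta_j)$ with $\vartheta_j\in\mathbb R^{\mathcal T\times\mathcal X}$, define
$$g^\alpha_\vartheta=\sum_jw_j(\alpha)\vartheta_j,\qquad \pi^\alpha_\vartheta=\operatorname{soft}_\eta(g^\alpha_\vartheta),\qquad \Theta(\vartheta)_j=\int\phi_j^\sharp(\beta)\,\nu(g^\beta_\vartheta,\pi^\beta_\vartheta)\,d\beta .$$
Find $\vartheta$ with $|\Theta(\vartheta)-\vartheta|\le\eta$ by grid search.
3. Play $\boldsymbol\pi^k=\boldsymbol\pi_\vartheta$ and record the feedback.

Step 2 needs no interaction with the population. It always succeeds within $\exp(O(k\log 2k))$ evaluations of $\Theta$. By Theorem 3, exponential computation cannot be avoided in general under Assumption 2.

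**Theorem 4.** *For every game and every $W\in\mathcal W_s$, Algorithm 1 with $\mathcal H_s$ satisfies*
$$\sum_{k=1}^\infty\Delta^\alpha_W(\boldsymbol\pi^k)^2\le C\qquad\text{for every }\alpha\in\mathcal I .$$
*Moreover, for every $\varepsilon\in(0,1)$, at most $C\,D_s(\varepsilon)$ iterates have $\Delta_W(\boldsymbol\pi^k)>\varepsilon$.*

The learner can compute $\Delta_W(\boldsymbol\pi^k)$ from its feedback, so it knows when to stop. Equilibria need not be unique, and we do not claim that the policies themselves converge.

For $s=0$ the algorithm does not use the order of the agents. It can therefore be run on any finite graph, with the realized step functions $i\mapsto\mathbf 1\{X^i_t=x\}$ in place of $\mu_t(x)$.

**Theorem 5.** *For every game, every simple graph on $N$ vertices and every agent $i$, this version satisfies*
$$\sum_{k=1}^N\mathbb E\big[\Delta^N_i(\boldsymbol\pi^k)^2\big]\le C .$$
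*Hence, for $K\le N$, a uniformly chosen profile from the first $K$ episodes is an $(\varepsilon,p)$-Markov-Nash equilibrium with probability at least $1-C/(K\varepsilon^2p)$.*

In the setting of Theorem 2 this gives $O(\varepsilon^{-2-\gamma})$ episodes, so the exponent $2$ is optimal there too. Finally, if the graphon is known, a single execution of Step 2 suffices.

**Theorem 6.** *For every game whose data can be evaluated in polynomial time, and every $\varepsilon\in(0,1/2)$, the computational problem of Section 3 can be solved in time $\operatorname{poly}(N)\exp\big(O(D_s(\varepsilon)\log(1/\varepsilon))\big)$.*

## 5 Conclusion

In a general GMFG, the number of agents is replaced by the effective dimension $D_s(\varepsilon)$. Up to subpolynomial factors, learning takes that many iterations and, under Assumption 2, time exponential in it. No contraction or monotonicity is needed to attain these costs, and for arbitrary graphs no agent indices are needed either. Our learner is centralized and knows $P$ and $r$. It remains open whether a decentralized learner can match it, and whether the subpolynomial gaps can be closed.

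## A Appendix

### A.1 Theoretical details

**Stability.** Induction over time and Assumption 1 give, uniformly in $\pi$,
$$|\nu_t(g,\pi)-\nu_t(g',\pi)|\le C\sum_{t'<t}|g_{t'}-g'_{t'}|,\qquad |\operatorname{Reg}(g,\pi)-\operatorname{Reg}(g',\pi)|\le C|g-g'|. \tag{1}$$
Likewise $\nu$ is Lipschitz in $\pi$ and $Q^g$ is Lipschitz in $g$, so $\operatorname{soft}_\eta$ is $C/\eta$-Lipschitz. A softmax loses at most $\eta\log|\mathcal U|$ against the maximum. Summing these losses over time gives $\operatorname{Reg}(g,\operatorname{soft}_\eta(g))\le\eta T\log|\mathcal U|$.

**Lemma A.1.** *Let $W\in\mathcal W_0$, and let $\hat W$ be a measurable kernel with $\|\hat W(\alpha,\cdot)\|_2\le2$ for all $\alpha$. Let $(g^\alpha,\pi^\alpha)$ be measurable in $\alpha$, put $\hat\nu^\alpha=\nu(g^\alpha,\pi^\alpha)$, and suppose $|g-\hat W\hat\nu|\le\eta$ everywhere. Let $\boldsymbol\mu,\mathbb G$ be generated by $\boldsymbol\pi$ under $W$, and put $e=(W-\hat W)\boldsymbol\mu$. Then*
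$$|\mathbb G^\alpha-g^\alpha|\le|e^\alpha|+C(\|e\|_2+\eta)\quad\text{for all }\alpha.$$
*In particular, for $W,W'\in\mathcal W_0$, the function $\alpha\mapsto\Delta_W^\alpha(\boldsymbol\pi)-\Delta_{W'}^\alpha(\boldsymbol\pi)$ has $L_2$ norm at most $C\|W-W'\|_{\rm op}$.*

**Lemma A.2.** *Take any simple graph and any profile $\boldsymbol\pi$, with mean field $\boldsymbol\mu$ under $W_N$. Then $|\Delta^N_i(\boldsymbol\pi)-\Delta^\alpha_{W_N}(\boldsymbol\pi)|\le C/\sqrt N$ for $\alpha$ in the $i$-th interval. For all $w\in\mathbb R^N$ with $|w|^2\le N$,*
$$\mathbb E\Big|\frac1N\sum_jw_j\big(\mathbf 1\{X^j_t=x\}-\mu^j_t(x)\big)\Big|\le C/\sqrt N .$$

**From block games to graphons.** A *block game* consists of a vector $h\in\mathbb R^{4m}$ and a symmetric matrix $A$ with $m\times m$ blocks $A_{cc'}$, $c,c'\in[4]$, where $A_{cc}=0$. Fix the signs
$$\sigma_{21}=\sigma_{32}=\sigma_{43}=\sigma_{14}=1,\qquad\sigma_{23}=\sigma_{41}=-1,$$
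and set all other $\sigma_{cc'}$ to zero. For $y=(y^1,\dots,y^4)\in[-1,1]^{4m}$, define the signals and the gap by
$$\zeta^c(y)=h^c+\sum_{c'}\sigma_{cc'}A_{cc'}y^{c'},\qquad \Gamma(y)=|\zeta(y)|_1-\langle y,\zeta(y)\rangle .$$

Let $I_c=[\frac{4c-3}{32},\frac{4c-1}{32}]$ and $I_*=\bigcup_cI_c$. Split each $I_c$ into $m$ equal intervals, indexed by the coordinates $i$ of block $c$. Define $\psi_i$, supported on interval $i$, as follows.

- For $s=0$, it equals $1$ on the first half and $-1$ on the second.
- For $s=1$, it is a tent of height $1$ on the first half and the negative of such a tent on the second.

Then $\int\psi_i=0$ and $\omega:=\int|\psi_i|=2^{-s}/(16m)$.

Let $\chi$ be the tent of height $1$ on $[1/2,1]$. Let $a$ be the continuous function that equals $a_c$ on $I_c$, vanishes at $0$ and on $[1/2,1]$, and is linear in between, where $(a_1,\dots,a_4)=(-2,-1,1,2)/100$. Thus $\int\chi=1/4$ and $\int a=0$.

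Given $E>0$ with $|A_{ij}|\le E$ and $|h_i|\le Em$, put $\lambda=1/(1000Em^s)$, $\rho=4\lambda\omega\sum_ih_i\psi_i$, and
$$W(\alpha,\beta)=\tfrac12+\lambda\sum_{i,j}A_{ij}\psi_i(\alpha)\psi_j(\beta)+(a+\rho)(\alpha)\chi(\beta)+\chi(\alpha)(a+\rho)(\beta). \tag{2}$$

**Lemma A.3.** *We have $W\in\mathcal W_s$. There is a game $\mathfrak G$ with 26 states, $\mathcal U=\{\pm1\}$ and $T=3$, independent of $s,m,E,A,h$, with the following property. For any ensemble, let $\bar u(\alpha)$ be the mean action at time $0$ and put $y_i=\omega^{-1}\int\psi_i\bar u$. Then*
$$\int_{I_*}\Delta^\alpha_W\,d\alpha=\lambda\omega^2\Gamma(y),\qquad \Big(\int_{I_*}(\Delta^\alpha_W)^2\,d\alpha\Big)^{1/2}\le\frac{\lambda\omega|\zeta(y)|}{\sqrt m}.$$

**From networks to block games.** A *network* of size $n$ and norm at most $\Lambda\ge1$ is a pair $(B,b)$ with $B\in\mathbb R^{n\times n}$, $\|B\|_{\rm op}\le\Lambda$ and $b\in[-\Lambda,\Lambda]^n$. For $\theta\in(0,1)$, a *$\theta$-solution* is a point $z\in[-1,1]^n$ with
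$$|z-\operatorname{clip}(Bz+b)|^2\le\theta n,$$
where $\operatorname{clip}$ truncates each coordinate to $[-1,1]$.

For a large absolute constant $C$, set
$$\delta=\theta/(100\Lambda^2),\qquad m=\lceil Cn\delta^{-3}\rceil,\qquad E=\lceil C\Lambda\sqrt{\log m}\,\rceil.$$
Let $F\in\mathbb R^{m\times n}$ have independent $\mathcal N(0,\pi/2)$ entries. Define a block game by
$$A_{21}=FB,\qquad A_{23}=A_{43}=A_{41}=F,\qquad h^2=Fb. \tag{3}$$
Pad these matrices with zero columns, complete $A$ symmetrically, and set all other blocks to zero.

**Lemma A.4.** *With probability $1-o(1)$ as $n\to\infty$, the following hold. We have $|A_{ij}|\le E$, $|h_i|\le Em$ and $\sup_y|\zeta(y)|\le C\Lambda m$. Whenever $\Gamma(y)\le\delta m\sqrt n$, the first $n$ coordinates of $y^1$ form a $\theta$-solution.*

Combining the two lemmas, an ensemble yields a $\theta$-solution as soon as
$$\int_{I_*}\Delta^\alpha_W\,d\alpha\le2\varepsilon_*,\qquad\text{where}\quad \varepsilon_*:=\tfrac12\lambda\omega^2\delta m\sqrt n\asymp\frac{\delta^{4+3s}}{\Lambda\sqrt{\log m}}\;n^{-s-1/2}. \tag{4}$$

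**Hard networks.** We use two published results. A *Brouwer function* is a map $f\colon[\ell]^d\to\{0,\pm e_1,\dots,\pm e_d\}$ such that $a+f(a)\in[\ell]^d$ for all $a$, and points at $\ell_\infty$ distance one never have opposite nonzero values. Every Brouwer function has a zero.

- **Fixed point queries** (Chen and Teng, 2007, Theorem 2.2). For fixed $d\ge2$, a randomized algorithm needs $\Omega_d(\ell^{d-1})$ expected evaluations to find a zero of a Brouwer function.
- **Lifting** (Chattopadhyay et al., 2021, Theorem 1.2, for inner product). Let a search problem on $M$ bits have randomized query complexity $Q$ at error $1/2$. Replace each bit by the inner product modulo two of a $b_0$-bit string held by Alice and one held by Bob, where $b_0\ge C\log M$. Then public-coin protocols with error $0.4$ need $\Omega((Q-O(1))b_0)$ bits.

From now on $d$ is fixed and $q$ is a power of two that is large in terms of $d$. Every $O(1)$ in an exponent of $q$ is bounded by an absolute constant, independent of $d$.

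**Lemma A.5.** *There are $n\in[q^d,q^{d+O(1)}]$, $\Lambda=q^{O(1)}$, $\theta=q^{-O(1)}$ and $b\in[-\Lambda,\Lambda]^n$ with the following property. Alice and Bob can form matrices $B_{\rm A}$ and $B_{\rm B}$ from their respective inputs and public coins so that:*

1. *For every pair of inputs, both matrices have norm at most $\Lambda/2$ with probability $1-o(1)$.*
2. *A protocol that on every pair of inputs outputs a $\theta$-solution of $(B_{\rm A}+B_{\rm B},b)$ with probability at least $0.6$ communicates $\Omega_d(q^{2d-1})$ bits.*

### A.2 Proofs

#### A.2.1 Proof of Lemma A.1

We have $\mathbb G-g=e+\hat W(\boldsymbol\mu-\hat\nu)+(\hat W\hat\nu-g)$. By Cauchy–Schwarz and (1),
$$|\mathbb G^\alpha_t-g^\alpha_t|\le|e^\alpha_t|+C\sum_{t'<t}\|\mathbb G_{t'}-g_{t'}\|_2+\eta .$$
Taking $L_2$ norms and inducting on $t$ gives $\|\mathbb G_t-g_t\|_2\le C(\|e\|_2+\eta)$. Substituting this back proves the first claim.

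For the second, take $\hat W=W'$ and $\eta=0$, with $g$ the neighborhood mean field under $W'$. Then $\|e\|_2\le\sqrt T\|W-W'\|_{\rm op}$, and (1) applies. ∎

#### A.2.2 Proof of Lemma A.2

Put $\bar{\mathbb G}=W_N\boldsymbol\mu$, and allow agent $i$ to deviate to any $\hat\pi$. Let $\bar X^j$ use the same policy as $X^j$, but with the deterministic forecast $\bar{\mathbb G}^j$. Generate both chains by inverse transform sampling from the same uniform variables, independently across $j$. Then the $\bar X^j$ are independent, and $\bar X^j_t$ has law $\mu^j_t$ for $j\ne i$.

Let $p_t$ be the maximum over $j$ of the probability that $X^j$ and $\bar X^j$ have differed by time $t$. A variance bound for the independent chains gives
$$\mathbb E|\mathbb G^j_t-\bar{\mathbb G}^j_t|\le C(p_t+N^{-1/2}).$$
Hence $p_{t+1}\le C(p_t+N^{-1/2})$. Since $p_0=0$, we get $p_t\le C/\sqrt N$. The return of agent $i$ is therefore within $C/\sqrt N$ of $J(\bar{\mathbb G}^i,\hat\pi)$, uniformly in $\hat\pi$. This proves the first claim.

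For the second, take no deviation. Replacing $X$ by $\bar X$ costs at most $p_t|w|_1/N\le p_t$, and the remaining centered sum has variance at most $1/N$. ∎

#### A.2.3 Proof of Lemma A.3

The $\psi_i$ have disjoint supports, $\lambda|A_{ij}|\le m^{-s}/1000$, and $|\rho|\le m^{-s}/4000$. Hence $0\le W\le1$. The slopes of $a$ and $\chi$ are at most $0.64$ and $4$, and for $s=1$ those of $\psi_i$ are at most $64m$. Checking separately on the four squares of side $1/2$ gives $W\in\mathcal W_s$.

**The game.** The states are an initial state $o$, an idle state $\bot$, and the tuples $(c,u)$ and $(c,u,v)$ with $c\in[4]$ and $u,v\in\{\pm1\}$.

Let $\varphi_c$ equal $1$ within distance $1/2000$ of $1/2+a_c/4$, vanish beyond distance $1/1000$, and be linear in between. These four functions have disjoint supports and vanish at $1/2$. Put
$$\bar\varphi_c(\alpha)=\varphi_c(\tfrac12+\tfrac14a(\alpha)),\qquad M_c=\int\bar\varphi_c,\qquad \iota_c=\tfrac12\Big(1-\sum_{c'}M_{c'}\Big)+\tfrac14a_c,$$
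$$S_c(\mathbb G)=\sum_{c',u}\sigma_{cc'}\,u\,\mathbb G(c',u),\qquad S'_c(\mathbb G)=\sum_{u,v}v\,\mathbb G(c,u,v).$$
The transitions are as follows.

- From $o$ with action $u$, move to $(c,u)$ with probability $\varphi_c(\mathbb G(o))$, and otherwise to $\bot$.
- From $(c,u)$, move to $(c,u,v)$ with probability $(1+vS_c(\mathbb G))/2$.
- All other states are absorbing.

The reward is $u\,(S_c(\mathbb G)+\mathbb G(\bot)-\iota_c)$ in state $(c,u)$, it is $-2u\,S'_c(\mathbb G)/M_c$ in state $(c,u,v)$, and it is zero elsewhere. Assumption 1 holds, and only the first action matters.

**Time 0.** Since $a$, $\rho$ and the $\psi_i$ have mean zero, $\mathbb G_0^\alpha(o)=\frac12+\frac14(a+\rho)(\alpha)$. The function $\rho$ vanishes outside $I_*$ and $|\rho|/4<1/2000$. So agent $\alpha$ enters class $c$ with probability $\bar\varphi_c(\alpha)$. This probability is $1$ on $I_c$, and it is $0$ on the other $I_{c'}$ and on $[1/2,1]$.

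**Time 1.** Let $\bar S_c=\frac12\sum_{c'}\sigma_{cc'}\int\bar\varphi_{c'}\bar u$. For $\alpha$ in interval $i$ of $I_c$, formula (2) gives
$$S_c(\mathbb G^\alpha_1)=\bar S_c+\lambda\omega\psi_i(\alpha)(\zeta_i(y)-h_i),\qquad \mathbb G^\alpha_1(\bot)=\iota_c+\lambda\omega\psi_i(\alpha)h_i .$$
For $\alpha\notin I_c$ with $\bar\varphi_c(\alpha)>0$, it gives $S_c(\mathbb G_1^\alpha)=\bar S_c$.

**Time 2.** If $\alpha\in I_c$ and $\bar\varphi_c(\beta)>0$, then $W(\alpha,\beta)=1/2$, because $A_{cc}=0$. Using $\int\psi_i=0$,
$$S'_c(\mathbb G^\alpha_2)=\tfrac12\int\bar\varphi_c(\beta)S_c(\mathbb G_1^\beta)\,d\beta=\tfrac12M_c\bar S_c .$$
The last reward thus cancels $u\bar S_c$. An agent in interval $i$ with first action $u$ has total return $\lambda\omega\,u\,\psi_i(\alpha)\zeta_i(y)$, so
$$\Delta^\alpha_W=\lambda\omega\big(|\psi_i(\alpha)\zeta_i(y)|-\bar u(\alpha)\psi_i(\alpha)\zeta_i(y)\big).$$
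Integrating this expression and its square proves both claims. ∎

#### A.2.4 Proof of Lemma A.4

The entries of $F$ and $FB$ are centered Gaussians of variance $O(\Lambda^2)$, and those of $Fb$ have variance $O(\Lambda^2n)$. A union bound gives the entry bounds. With high probability $\|F\|_{\rm op}\le C\sqrt m$, which bounds $|\zeta(y)|$.

We also have, with probability $1-o(1)$,
$$(1-\delta)m|x|\le|Fx|_1\le(1+\delta)m|x|\qquad\text{for all }x\in\mathbb R^n. \tag{5}$$
This is the classical embedding of $\ell_2$ into $\ell_1$ (Figiel et al., 1977). For a unit vector $x$, the variable $|Fx|_1$ has mean $m$ and deviates from it by more than $\delta m/8$ with probability at most $2e^{-c\delta^2m}$. A union bound over a $\delta/8$-net of size $(24/\delta)^n$ proves (5), even with $\delta/2$ in place of $\delta$.

Let $z$ and $w$ be the first $n$ coordinates of $y^1$ and $y^3$. Put $f=Bz+b$ and $w^*=\operatorname{clip}(f)$. Omitting zero coordinates, the signals are
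$$\zeta^1=F^\top y^4,\qquad\zeta^2=F(f-w),\qquad\zeta^3=F^\top y^2,\qquad\zeta^4=F(w-z).$$
The contribution $\Gamma_c$ of block $c$ to the gap is the maximum of $\langle y'-y^c,\zeta^c\rangle$ over $y'$ in the cube, and so is nonnegative. Choose $y'=w$ in block $1$ and $y'=w^*$ in block $3$. This gives
$$\Gamma_1+\Gamma_4\ge|F(w-z)|_1,$$
$$\Gamma_2+\Gamma_3\ge|F(f-w)|_1-\langle y^2,F(f-w^*)\rangle\ge|F(f-w)|_1-|F(f-w^*)|_1 .$$

Suppose $\Gamma(y)\le\delta m\sqrt n$. Both $|f-w|$ and $|f-w^*|$ are at most $3\Lambda\sqrt n$, so (5) yields
$$|w-z|\le2\delta\sqrt n,\qquad|f-w|-|f-w^*|\le7\delta\Lambda\sqrt n .$$
Since $w^*$ is the Euclidean projection of $f$ onto the cube,
$$|w-w^*|^2\le|f-w|^2-|f-w^*|^2\le42\delta\Lambda^2n .$$
Hence $|z-w^*|^2\le(84\delta\Lambda^2+8\delta^2)n\le\theta n$. ∎

#### A.2.5 Proof of Lemma A.5

We use shifted thresholds as in Daskalakis et al. (2009), partial sums of polynomials as in Lund et al. (1992), and decoding along lines as in Spielman (1996). See Anshu et al. (2026) for general computation under adversarial faults.

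**The communication problem.** Put $\ell=q/4$ and $L=q^d$, and fix $S\subset\mathbb F_q$ with $|S|=\ell$. Encode a Brouwer function by the bits $\mathbf 1\{f(a)=v\}$, for $a\in[\ell]^d$ and $v\in\{\pm e_1,\dots,\pm e_d\}$. Represent each bit as the inner product modulo two of two strings in $\{0,1\}^{S^d}$, one held by each party. The task is to find a zero of $f$. Any answer is allowed if the bits do not encode a Brouwer function.

A zero can be verified with one evaluation, so the query lower bound also holds at error $1/2$. By lifting, the task needs $\Omega_d(q^{2d-1})$ bits.

We construct a network in which every $\theta$-solution identifies at most $2^d$ grid points, one of which is a zero of $f$. The parties can test these points with $O_d(q^d)$ further bits, so this will prove the lemma.

**Tables.** Extend the two strings for $(a,v)$ to polynomials $\mathsf A_{a,v},\mathsf B_{a,v}$ on $\mathbb F_q^d$ of degree less than $\ell$ in each variable. Write field elements with $\log_2q$ digits in $\{\pm1\}$. For each party, direction $v$ and digit position, form a *table* in $\{\pm1\}^{L\times\ell^d}$. Its $(u,a)$ entry is that digit of the party's polynomial for $(a,v)$, evaluated at $u\in\mathbb F_q^d$.

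Let $\Omega$ be a public uniform sign matrix of the same shape. Let $\mathcal Y$ consist of $\Omega$ and its entrywise products with the tables. Each of these $O_d(\log q)$ matrices is a uniform sign matrix. With probability $1-o(1)$ they all have norm at most $C\sqrt L$, and we work on this event.

Let $H_q$ be a Hadamard matrix of order $q$, with rows indexed by $\mathbb F_q$. Define $H\in\{\pm1\}^{L\times\ell^d}$ by $H(u,a)=\prod_jH_q(u_j,a_j)$. Then $H^\top H=L\cdot\mathrm{Id}$.

**Boolean computation.** We call the coordinates of $z$ *nodes* and say that node $i$ *computes* $\operatorname{clip}(Bz+b)_i$. Its *residual* is the distance of $z_i$ from this value. A node is *faulty* if its residual exceeds $0.1$. It *holds* a bit in $\{\pm1\}$ if $z_i$ is within $0.1$ of that bit.

If $z_1,z_2$ hold bits, then $\operatorname{clip}(2-3z_1-3z_2)$ is exactly their NAND. So if a circuit has no faulty nodes and its inputs hold bits, each output differs from the correct bit only by its own residual.

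Some inputs may hold no bit. For a circuit with $I$ inputs we therefore use a *guarded cell*. It has $4I$ copies of the circuit. Copy $j$ reads each input $z_i$ through a node computing
$$\operatorname{clip}\big(8I(z_i+\tfrac12-\tfrac j{4I})\big).$$
Each output of the cell computes the clip of three times the average of the corresponding outputs of the copies.

Each input gives a value other than $\pm1$ in at most one copy, and held bits are read correctly by every copy. Suppose the cell has no faulty node, and the circuit has the same output on all Boolean words that agree with the held inputs. Then at least three quarters of the copies hold this output. Since $3(0.75\cdot0.9-0.25)>1$, the cell holds it too.

**The network.** Put $R=d^2+2d$ and $t_k=\frac14+\frac k{2R}$ for $k\in[R]$. The network has the following parts.

1. *Position.* There are nodes $z_{j,u}$ for $j\in[d]$ and $u\in\mathbb F_q^d$. Let $\bar z_j$ be their average over $u$, and set
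$$x_j=\tfrac{\ell+1}2+\tfrac{\ell-1}2\bar z_j,\qquad a^k_j=1+\#\{l\in[\ell-1]:x_j>l+t_k\}.$$
Then $a^k_j\in\{\lfloor x_j\rfloor,\lceil x_j\rceil\}$ and $|a^k_j-x_j|\le3/4$.

2. *Address.* For each $(k,u)$, a cell contains its own nodes computing $\operatorname{clip}(4R(x_j-l-t_k))$ for all $j,l$. A NAND circuit in the cell reads them as the unary encoding of $a^k$ and outputs $H(u,a^k)$. Let $p^k\in\mathbb R^L$ be the vector of these output nodes.

3. *Lookup.* For each $k$ and $Y\in\mathcal Y$, there are $L$ nodes computing $\operatorname{clip}(YH^\top p^k/L)$.

4. *Product.* For each $(k,v,u)$, a guarded cell reads the lookup nodes for $k$ at position $u$, removes the mask $\Omega$, and multiplies in $\mathbb F_q$. Its intended value is $g_0(u)=\mathsf A_{a^k,v}(u)\mathsf B_{a^k,v}(u)$.

5. *Sums.* For each $(k,v)$ there are $d$ further layers of $L$ guarded cells. Cell $u$ of layer $i$ has intended value
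$$g_i(u)=\sum_{u'\in S}g_{i-1}(u_1,\dots,u_{i-1},u',u_{i+1},\dots,u_d).$$
It reads the $q$ cells of layer $i-1$ on the line through $u$ in direction $i$. It decodes them as a polynomial of degree less than $q/2$ and sums this polynomial over $S$. Reed–Solomon decoding from fewer than $q/4$ errors has circuits of size $q^{O(1)}$. Each $g_i$ has degree less than $q/2$ in each variable, and $g_d$ is the constant $\mathbf 1\{f(a^k)=v\}$.

6. *Feedback.* Choose the encoding so that the first digit is $+1$ for the field element $1$ and $-1$ for $0$. Let $o_{k,v}$ be the average of the first digit over the last layer. Each position node $z_{j,u}$ computes
$$\operatorname{clip}(\bar z_j+V_j),\qquad V_j=\tfrac12\sum_k(o_{k,e_j}-o_{k,-e_j}).$$

**Size and norm.** There are $O_d(L)$ cells, each of size $q^{O(1)}$, so $L\le n\le q^{d+O(1)}$. All biases are at most $q^{O(1)}$.

Apart from the lookups, every row and column of $B$ has absolute sum at most $q^{O(1)}$. Indeed, connections within and between cells have weights, fan-in and fan-out $q^{O(1)}$. Each average has weights $1/L$ and is read by at most $Lq^{O(1)}$ nodes, with coefficients $q^{O(1)}$. By the Schur test, this part of $B$ has norm $q^{O(1)}$.

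Each of the $O_d(\log q)$ lookup blocks has norm at most $C$. Let $B_{\rm B}$ consist of the lookups into Bob's tables, and let $B_{\rm A}$ be the rest. This proves the first assertion. Set $\theta=L/(q^3n)$.

**Soundness.** Consider a $\theta$-solution. Its squared residuals sum to at most $L/q^3$, so at most $100L/q^3$ nodes are faulty.

Call $k$ *sharp* if $|x_j-l-t_k|\ge1/(4R)$ for all $j,l$. Each coordinate $j$ excludes at most one $k$, so at least $d^2+d$ indices are sharp.

Fix a sharp $k$. The output of an address cell without faulty nodes differs from $H(u,a^k)$ only by its residual. Therefore
$$|p^k-H(\cdot,a^k)|^2=O(L/q^3).$$
The lookup matrix $YH^\top/L$ has bounded norm and sends $H(\cdot,a^k)$ to $Y(\cdot,a^k)$. Hence all but $O(L/q^3)$ nodes of each lookup hold the correct entry. It follows that all but $o(L)$ product cells hold their intended values.

Suppose a fraction $\kappa$ of the cells in one layer fail to hold their intended values. Then at most a fraction $4\kappa$ of the lines in a given direction contain $q/4$ or more such cells. A guarded cell that reads any other line is correct unless it contains a faulty node. So the failing fraction in the next layer is at most $4\kappa+o(1)$. After $d$ layers,
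$$\tfrac12(o_{k,e_j}-o_{k,-e_j})=f(a^k)_j+o(1)\qquad\text{for every sharp }k .$$

Suppose that no sharp $a^k$ is a zero of $f$. Then for some $j$, at least $d+1$ sharp indices have $f(a^k)=\pm e_j$. All the $a^k$ lie in one unit cube, so only one sign occurs. By symmetry, assume it is positive. The at most $d$ indices that are not sharp contribute at least $-d$ to $V_j$, so $V_j\ge1-o(1)$.

Also $a^k+e_j\in[\ell]^d$ for some $k$. This gives $x_j\le\ell-1/4$ and thus $1-\bar z_j\ge2/q$. Consequently
$$\operatorname{clip}(\bar z_j+V_j)-\bar z_j\ge2/q .$$
But the left side is at most the average residual of the $L$ nodes $z_{j,u}$, which is at most $q^{-3/2}$ by Cauchy–Schwarz. This contradiction shows that one of the at most $2^d$ roundings of $x$ is a zero of $f$. ∎

#### A.2.6 Proof of Theorem 1

Fix a large $d$, and apply (3) to the networks of Lemma A.5 with $B=B_{\rm A}+B_{\rm B}$. By (4),
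$$q^d\le m\le q^{d+O(1)},\qquad q^{-d(s+1/2)-O(1)}\le\varepsilon_*\le Cq^{-d(s+1/2)}.$$
Given $\varepsilon$, take the largest power of two $q$ with $\varepsilon_*\ge\varepsilon$. Then $q\to\infty$ as $\varepsilon\to0$, and
$$q^d/C\le D_s(\varepsilon)\le q^{d+O(1)}. \tag{6}$$
Suppose a learner succeeds with $K$ iterations. We may assume $K\le m$, since otherwise the claim follows from (6). We turn the learner into a protocol in which $F$ and the learner's randomness are public.

**Smoothing.** Exact feedback has infinite precision. To simulate it with few bits, replace $A_{21}=FB$ by $M=FB+Z/m$, where $Z$ is an independent standard Gaussian $m\times n$ matrix, and replace $A_{12}$ accordingly.

With probability $1-o(1)$, the entries of $M$ are at most $E$ and $\|Z\|_{\rm op}\le3\sqrt m$. Then (2) defines a graphon in $\mathcal W_s$. The gap changes by at most
$$2|Zz|_1/m\le6\sqrt n\le\tfrac12\delta m\sqrt n .$$
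An ensemble with $\Delta_W\le\varepsilon_*$ has perturbed gap at most $\frac12\delta m\sqrt n$ by Lemma A.3. By Lemma A.4, it still yields a $\theta$-solution. The learner therefore finds one with probability at least $2/3-o(1)$.

**Simulation.** The feedback of one iteration is obtained recursively from $T|\mathcal X|$ applications of $W$. Everything in (2) except $M$ is public. Each application thus needs one product with $M$ and one with $M^\top$.

Consider a product $Mx$. Let $\mathsf P$ and $\mathsf P'$ be the orthogonal projections onto the spans of the vectors previously multiplied by $M^\top$ and by $M$, respectively. By linearity, we may assume that $x$ is a unit vector with $\mathsf P'x=0$. The vector $\mathsf PMx$ is known from earlier answers.

Given $F$, $B$ and the past, the matrix $(\mathrm{Id}-\mathsf P)Z(\mathrm{Id}-\mathsf P')$ is distributed as if $Z$ were fresh. This follows by induction on the queries, since orthogonal components of a standard Gaussian are independent; compare Bolthausen (2014). So the answer has the conditional law of
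$$\mathsf PMx+(\mathrm{Id}-\mathsf P)\big(FB_{\rm A}x+FB_{\rm B}x+\xi/m\big),\qquad\xi\sim\mathcal N(0,\mathrm{Id}).$$

Alice and Bob announce $FB_{\rm A}x$ and $FB_{\rm B}x$ to Euclidean accuracy $m^{-3}$. They then draw $\xi$ publicly and use the formula above. On the norm events of Lemmas A.4 and A.5 this costs $O(m\log m)$ bits, and they abort if a message would be longer. Rounding shifts a Gaussian of standard deviation $1/m$ by at most $2m^{-3}$, so it changes the conditional law by $O(m^{-2})$ in total variation. Products with $M^\top$ are handled in the same way.

The total simulation error is $O(K/m^2)=o(1)$, so the protocol succeeds with probability at least $0.6$. Lemma A.5 gives $Km\log m=\Omega_d(q^{2d-1})$. By (6),
$$K\ge q^{d-O(1)}\ge D_s(\varepsilon)^{1-O(1/d)} .$$
Choosing $d$ large in terms of $\gamma$ completes the proof. ∎

#### A.2.7 Proof of Theorem 2

Take $s=0$, choose $q$ as in the preceding proof, and let $W$ be given by (2) and (3) without smoothing. Let $N$ be the least multiple of $32m$ above $\varepsilon^{-2-2\gamma}$. For $d$ large, (6) gives $N\le2\varepsilon^{-2-2\gamma}$.

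**The graph.** Define $W^{\rm A}$ and $W^{\rm B}$ like $W$, with $2B_{\rm A}$ and $2B_{\rm B}$ in place of $B$. By Lemmas A.3 and A.4, both are graphons with probability $1-o(1)$, and their average is $W$.

Let $\alpha_i=(i-\frac12)/N$. Assign each pair $\{i,j\}$ to one party by a public fair coin. That party includes the edge with probability $W^{\rm A}(\alpha_i,\alpha_j)$ or $W^{\rm B}(\alpha_i,\alpha_j)$, respectively. The edges are then independent with probabilities $W(\alpha_i,\alpha_j)$.

Since $32m$ divides $N$, the graphon $W$ is within $O(1/N)$ of its midpoint discretization almost everywhere. A symmetric matrix with independent, bounded, centered entries above the diagonal has norm $O(\sqrt N)$ with high probability. Hence, with probability $1-o(1)$,
$$\|W_N-W\|_{\rm op}\le C/\sqrt N. \tag{7}$$

**Decoding.** Let $\boldsymbol\pi$ be an $(\varepsilon,\varepsilon^\gamma)$-Markov-Nash equilibrium. By Lemmas A.1 and A.2 and by (7), the agents with $\Delta^N_i\le\varepsilon$ contribute at most $\varepsilon+C/\sqrt N\le(1+o(1))\varepsilon_*$ to $\int_{I_*}\Delta^\alpha_W\,d\alpha$.

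The remaining agents have measure at most $\varepsilon^\gamma+1/N\le2\varepsilon^\gamma$. By Cauchy–Schwarz and Lemmas A.3 and A.4, they contribute at most
$$C\varepsilon^{\gamma/2}\lambda\omega\Lambda\sqrt m\le\varepsilon^{\gamma/2}q^{O(1)}\varepsilon_* .$$
This is $o(\varepsilon_*)$ for $d$ large, because $\varepsilon\le Cq^{-d/2}$. So (4) yields a $\theta$-solution.

**Simulation.** The parties generate states and actions with public coins. At each time they announce, for every agent and state, the number of neighbors in that state along their own edges. This simulates an episode exactly with $O(N\log N)$ bits. By Lemma A.5 and (6), the number of episodes is at least
$$\Omega_d\Big(\frac{q^{2d-1}}{N\log N}\Big)\ge\varepsilon^{-2+2\gamma+O(1/d)} .$$
Taking $d$ large proves the claim. ∎

#### A.2.8 Proof of Theorem 3

We may assume $\gamma<1$. Take a polymatrix game as in Assumption 2, and encode mixed strategies by $z\in[-1,1]^n$. The payoff of player $i$ is $z_iv_i(z)$ plus a term independent of $z_i$. Here $v_i$ is an affine function, with bounded coefficients, of the at most three neighbors of $i$. So $z\mapsto\operatorname{clip}(z+v(z))$ is a network of norm $O(1)$.

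If $v_i\ge0$, then player $i$ has regret $v_i(1-z_i)$ and node $i$ has residual $\min(v_i,1-z_i)$. The case $v_i\le0$ is symmetric. The regret is thus at most a constant times the residual. For a sufficiently small constant $\theta$, every $\theta$-solution solves the problem in Assumption 2.

Apply (2) and (3), with $F$ rounded to $O(\log n)$ bits. The slack in the proof of (5) permits this rounding. Then
$$m=O(n),\qquad\varepsilon_*\asymp n^{-s-1/2}/\sqrt{\log n},\qquad D_s(\varepsilon_*)=O(n\log n).$$
For $s=1$, the graphon can be evaluated in polynomial time. For $s=0$, sample a simple graph from $W$ at the midpoints, with $N\asymp\varepsilon_*^{-2}\log n$ a multiple of $32m$. By (7) and Lemma A.1, this changes the exploitability of every ensemble by $o(\varepsilon_*)$.

In both cases, (4) shows that a solution of accuracy $\varepsilon_*$ yields a $\theta$-solution, except with probability $o(1)$. An algorithm as in the theorem would thus solve the polymatrix problem in time $2^{O(n^{1-\gamma/2})}$, contradicting Assumption 2. ∎

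#### A.2.9 Proof of Theorem 4

Write $W_\alpha=W(\alpha,\cdot)$. Unlabeled norms and inner products are those of $\mathcal H_s$. For both values of $s$,
$$\|W_\alpha\|^2\le2,\qquad\|w\|_2^2\le2\|w\|^2,\qquad\|y^\sharp\|^2\le2\|y\|_2^2 .$$
Let $\mathsf P_k$ be the orthogonal projection onto $Y_k^\sharp$, and define the model kernel by
$$\hat W_k(\alpha,\cdot)=\mathsf P_kW_\alpha=\sum_jw_j(\alpha)\phi_j^\sharp .$$
Then $\sum_jw_j(\alpha)^2\le2$ and $\|\hat W_k(\alpha,\cdot)\|_2\le2$.

**Step 2 succeeds.** By Bessel's inequality, $|\Theta(\vartheta)|^2\le2T$ and $\Theta$ is $C/\eta$-Lipschitz. Brouwer's theorem gives a fixed point in the ball of radius $\sqrt{2T}$. Every point within distance $\eta^2/C$ of it passes the test. The dimension is at most $k(T|\mathcal X|)^2$, which gives the stated grid size.

The selected forecast satisfies $|g-\hat W_k\hat\nu|\le\sqrt2\,\eta$, and its Boltzmann policy has regret at most $C\eta$ under $g$. Let $\boldsymbol\mu^k$ be the true mean field of $\boldsymbol\pi^k$, and put $e_k=(W-\hat W_k)\boldsymbol\mu^k$. Lemma A.1 and (1) give
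$$\Delta^\alpha_W(\boldsymbol\pi^k)\le C\big(|e^\alpha_k|+\|e_k\|_2+k^{-2}\big). \tag{8}$$

**Errors are square summable.** We use an energy increment, as in Frieze and Kannan (1999) and, for zero-sum games, Karmarkar et al. (2025). Let $y=\mu^k_t(x)$, viewed as a function of the agent. Then $y\in Y_{k+1}$, so
$$e^\alpha_k(t,x)=\big\langle(\mathsf P_{k+1}-\mathsf P_k)W_\alpha,\;(\mathrm{Id}-\mathsf P_k)y^\sharp\big\rangle .$$
Define
$$v_k(\alpha)=\|(\mathsf P_{k+1}-\mathsf P_k)W_\alpha\|,\qquad\kappa_k=\max_{t,x}\|(\mathrm{Id}-\mathsf P_k)\mu^k_t(x)^\sharp\|\le\sqrt2 .$$
The projections are nested, and hence
$$|e^\alpha_k|\le C\kappa_kv_k(\alpha),\qquad\sum_kv_k(\alpha)^2\le2. \tag{9}$$
Squaring (8) and summing proves the first claim. For $s=0$, the second claim follows by integrating over $\alpha$ and applying Jensen's inequality.

**Lipschitz graphons.** For $s=1$ we show in addition that $\kappa_k$ is rarely large, by a determinant argument like that of DeVore et al. (2013).

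The kernel $\min(\beta,\beta')$ has eigenvalues $(\pi(j-\frac12))^{-2}$. The kernel $1+\min(\beta,\beta')$ is bounded by $2$ and differs from it by rank one. By interlacing, its $j$-th eigenvalue is at most $2/j^2$.

Suppose $\kappa_k>a$ in $J$ iterations. From each, choose a function $y_i$ that attains the maximum. Then $\|y_i\|_2\le1$, and $y_i^\sharp$ has distance more than $a$ from the span of its predecessors. Thus
$$a^{2J}\le\det\big(\langle y_i^\sharp,y_j^\sharp\rangle\big)\le\Big(\prod_{j=1}^J\frac2{j^2}\Big)\det\Big(\int y_iy_j\Big)\le\frac{2^J}{(J!)^2}.$$
The middle inequality holds because the norm of the $J$-th exterior power of a positive compact operator is the product of its $J$ largest eigenvalues. It follows that $J\le C/a$.

By (8) and (9), $\Delta_W(\boldsymbol\pi^k)\le C(\kappa_k\|v_k\|_2+k^{-2})$. If this exceeds $\varepsilon$, then $k\le C\varepsilon^{-1/2}$, or $\kappa_k>a$, or $\|v_k\|_2>\varepsilon/(Ca)$. The number of such iterations is at most
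$$C\big(\varepsilon^{-1/2}+a^{-1}+a^2\varepsilon^{-2}\big).$$
Choosing $a=\varepsilon^{2/3}$ gives $C\varepsilon^{-2/3}$. ∎

#### A.2.10 Proof of Theorem 5

Let $\boldsymbol y^k$ collect the realized indicator functions of episode $k$. The observed neighborhood mean fields are exactly $W_N\boldsymbol y^k$. So the algorithm is well defined and produces step ensembles. Put
$$\tilde e_k=(W_N-\hat W_k)\boldsymbol y^k,\qquad e_k=(W_N-\hat W_k)\boldsymbol\mu^k,$$
where $\boldsymbol\mu^k$ is the mean field of $\boldsymbol\pi^k$ under $W_N$. The proof of (9) applies along every sample path and gives $\sum_k|\tilde e^i_k|^2\le C$ for each $i$.

Given the earlier episodes, the rows of $W_N-\hat W_k$ are fixed and have $L_2$ norm at most one. By Lemma A.2,
$$|e^i_k|\le\mathbb E\big[|\tilde e^i_k|\,\big|\,\text{past}\big]+C/\sqrt N .$$
Jensen's inequality gives $\sum_{k\le N}\mathbb E|e^i_k|^2\le C$ for each $i$. By (8) and Lemma A.2,
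$$\Delta^N_i(\boldsymbol\pi^k)\le C\big(|e^i_k|+\|e_k\|_2+k^{-2}+N^{-1/2}\big).$$
Squaring and summing over $k\le N$ proves the first claim.

For uniform $k\in[K]$, the expected fraction of agents with $\Delta^N_i(\boldsymbol\pi^k)>\varepsilon$ is at most $C/(K\varepsilon^2)$. Markov's inequality proves the second claim. ∎

#### A.2.11 Proof of Theorem 6

As in Frieze and Kannan (1999), we search over a low-rank approximation. Let $c>0$ be small in terms of the game. For $s=0$, put $W'=W_N$. For $s=1$, sample $W$ on a grid to obtain a step graphon $W'$ with $O(1/\varepsilon)$ steps and $\sup|W-W'|\le c\varepsilon$.

Since $\|W\|_2\le1$, the $J$-th singular value of $W$ is at most $J^{-1/2}$. If $W\in\mathcal W_1$, freezing its first argument on $J$ equal intervals gives a kernel of rank at most $J$ within distance $1/J$ of $W$. The squared singular values after the $J$-th then sum to at most $J^{-2}$, so the $2J$-th singular value is at most $J^{-3/2}$.

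In either case, projecting $W'$ onto its $O(D_s(\varepsilon))$ leading eigenfunctions $\phi_j$ gives a kernel $\hat W$ with $\|W'-\hat W\|_{\rm op}\le2c\varepsilon$. Its rows have $L_2$ norm at most one.

Run Step 2 of Algorithm 1 in $\mathcal H_0$ with these $\phi_j$, with $w_j=W'\phi_j$ and with $\eta=c\varepsilon$. By Lemma A.1, the result has $\Delta_W\le Cc\varepsilon\le\varepsilon$.

The grid has $(1/\varepsilon)^{O(D_s(\varepsilon))}$ points, and each evaluation of $\Theta$ is a finite sum. Only an approximately optimal low-rank projection is needed, and all later operations have Lipschitz constants $\operatorname{poly}(N/\varepsilon)$. Hence $O(\log(N/\varepsilon))$ bits of precision suffice. ∎
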